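# The Angle Penalty of Oscillator Ising Machines Is Exact at Two Thirds of the Maximum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimizers of the energy of an oscillator-based Ising machine, which is the rank-two relaxation of max-cut with an angle penalty of strength $\mu$. On graphs of maximum degree $\Delta$, the minimizers are exactly the maximum cuts once $\mu\ge 2\Delta/3$. For every even $\Delta$, this threshold cannot be lowered. Below it, we describe the worst case over all graphs and degrees with a given ratio $\mu/\Delta>0$. Rounding a minimizer along the best line leaves at most $1/w$ times the optimal number of edges uncut, where $w$ is the energy of a domain wall in a spin chain, and this factor is tight. At $\mu/\Delta=2/3-\varepsilon$, the approximation ratio of this rounding is $1-\Theta(\varepsilon^2/\log(1/\varepsilon))$. Finally, the angle differences that occur at minimizers remain dense in $[0,\pi]$ all the way up to the threshold. Thus the bound of Tong and Muehlebach, which relies on this range shrinking, jumps in the worst case from the Goemans–Williamson constant directly to one.

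## 1 Introduction

A dynamical system that solves a combinatorial problem has to meet two demands. Its state must be free to move continuously, and its states of lowest energy must be discrete. Analog solvers usually balance these demands with a penalty. A weak penalty changes the optimal solution, whereas a strong one stabilizes poor solutions. It is therefore natural to ask how weak the penalty can be.

We study this question for oscillator-based Ising machines (Wang and Roychowdhury, 2019), whose phases follow the gradient flow of

$$L(\theta;\mu)=-\sum_{i<j}J_{ij}\cos(\theta_i-\theta_j)+\frac\mu2\sum_i\sin^2\theta_i. \tag{1}$$

The second term models sub-harmonic injection locking. Tong and Muehlebach (2023) identified (1) as the penalty method applied to the rank-two relaxation of Burer et al. (2002). For max-cut, they showed that rounding a global minimizer along a uniformly random line gives a cut $W$ with

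$$\mathbb E W\ \ge\ \Big(\min_{x\in I_\mu}\frac2\pi\frac{x}{1-\cos x}\Big)W_{\rm mc}. \tag{2}$$

Here $W_{\rm mc}$ is the max-cut value and $I_\mu$ is the range of angle differences, which the penalty is expected to shrink. For $I_\mu=[0,\pi]$, the prefactor is the constant $\alpha\approx0.878$ of Goemans and Williamson (1995). Tong and Muehlebach do not determine $I_\mu$, and they suggest augmented Lagrangians as an extension.

Most other work on the choice of $\mu$ concerns linear stability, for individual graphs (Bashar et al., 2023), random ensembles (Allibhoy et al., 2025), or mean-field limits (Venkatakrishnan et al., 2026). The closest is that of Erementchouk et al. (2022). They show that maximum cuts are stable once $\mu\ge|\lambda_{\min}(A)|$, where $A$ is the adjacency matrix. They leave open whether a strength below the maximum degree $\Delta$ can deliver a maximum cut.

Their spectral condition also makes the relaxation exact. Indeed, with $c=\cos\theta$ and $s=\sin\theta$ we have $2L=c^\top Ac+s^\top(A+\mu I)s$, and the first term is multilinear in $c$. This is the best general criterion known to us. It is strong on expanders, but in terms of the degree it only gives $\mu\ge\Delta$. Without a penalty, Avidor and Zwick (2005) improved $\alpha$ to $0.884$ for rank two, and Steinerberger (2021) obtained ratios close to one by changing the coupling function.

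Our contribution is to show that the worst case for (1) is one-dimensional. A domain wall in a ferromagnetic chain is known to become atomically sharp when the ratio of anisotropy to exchange reaches $2/3$ (Barbara, 1973; see Billoni et al., 2011). We prove that the same constant suffices on every graph, however frustrated. The proof rounds along a non-uniform random line. Adapting the rounding to a distinguished direction goes back to Feige and Goemans (1995) and Lewin et al. (2002); here the optimal distribution is read off from the wall.

The table summarizes the results, with $\kappa=\mu/\Delta$. All entries concern global minimizers, in the worst case over graphs and degrees. We make no claim that the flow reaches these minimizers.

| | $0<\kappa<2/3$ | $\kappa\ge2/3$ |
|---|---|---|
| Minimizers (Thm. 7) | possibly none is binary | the maximum cuts |
| Uncut edges over optimum, best line (Thm. 10) | exactly $1/w(\kappa)$ | $1$ |
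| Cut over max-cut, best line (Thm. 11) | $1-\Theta(\varepsilon^2/\log\frac1\varepsilon)$ as $\varepsilon=\frac23-\kappa\to0$ | $1$ |
| Prefactor in (2) (Thm. 12) | $\alpha$ | $1$ |

## 2 The penalized relaxation and its domain walls

### 2.1 Networks and line rounding

**Definition 1.** A *network* $H$ has symmetric edge weights $a_{ij}\ge0$, no loops, and positive vertex *masses* $p_i\ge d_i:=\sum_ja_{ij}$. For $\kappa>0$, its energy is

$$F_H(\theta)=\sum_{i<j}a_{ij}\frac{1+\cos(\theta_i-\theta_j)}2+\frac\kappa4\sum_ip_i\sin^2\theta_i .$$

We regard a graph with degrees at most $\Delta$ as a network with unit weights and all masses equal to $\Delta$. Then $F=(L+|E|)/2$, with $J_{ij}=-a_{ij}$ and $\mu=\kappa\Delta$.

A configuration is *binary* if all its phases lie in $\{0,\pi\}$. In that case $F$ is the weight of the uncut edges, whose minimum we denote by $U^*$. "Minimizer" always means global minimizer. The *symmetries* of $F$ are the four maps generated by $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$.

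With

$$h(x,y)=\frac{1-\cos(x-y)}2+\frac\kappa4(\sin^2x+\sin^2y),$$

the energy decomposes as

$$F_H(\theta)=\sum_{i<j}a_{ij}\,h(\theta_i,\theta_j+\pi)+\frac\kappa4\sum_i(p_i-d_i)\sin^2\theta_i. \tag{3}$$

The line at angle $t$ assigns the spin $\sigma_t(x)=+1$ if $x-t\in(0,\pi]$ modulo $2\pi$, and $-1$ otherwise. We write $U_t(\theta)$ for the weight that it leaves uncut. Since $\sigma_t(x+\pi)=-\sigma_t(x)$, the edge $ij$ is uncut exactly when the line separates $\theta_i$ from $\theta_j+\pi$.

### 2.2 From networks to unweighted graphs

Our examples are easiest to describe as networks. The next result turns them into graphs.

**Proposition 2.** *Let $H$ have rational weights and masses. There are a simple unweighted graph $G$ with degrees at most some integer $\Delta$, a number $Z>0$, and a random map $\iota:V(H)\to V(G)$ that sends edges to edges, such that*

$$F_G(\theta)=Z\,\mathbb E F_H(\theta\circ\iota),\qquad U^G_t(\theta)=Z\,\mathbb E U_t^H(\theta\circ\iota).$$

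*Moreover, $U^*_G=ZU^*_H$, and if $\theta$ minimizes $F_G$, then every $\theta\circ\iota$ minimizes $F_H$. If $H$ is connected and each vertex has at least two neighbors, then $G$ is connected.*

*Proof.* Choose an integer $Q$ such that $b_e=Qp_ip_j/a_{ij}$ is an integer for each edge $e=ij$. Choose a multiple $R$ of $Q$ such that each $n_i=Rp_i/\prod_{e\ni i}b_e$ is an integer. Replace vertex $i$ by the layer $V_i=[n_i]\times\prod_{e\ni i}[b_e]$, which has size $Rp_i$. For $e=ij$, join vertices of $V_i$ and $V_j$ when their $e$-coordinates agree.

A vertex of $V_i$ has $Ra_{ij}/(Qp_i)$ neighbors in $V_j$, so its degree is at most $\Delta:=R/Q$. With $Z=R^2/Q$, there are $Za_{ij}$ edges between $V_i$ and $V_j$, and $\Delta|V_i|=Zp_i$. Drawing all coordinates independently and uniformly selects one vertex $\iota(i)$ in each layer. The selected vertices and edges are uniformly distributed, which proves the two identities.

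The statements about optima follow because every configuration of $H$ lifts to one that is constant on layers. For connectivity, walking along an $e$-edge and back can change every coordinate other than $e$ at will. ∎

### 2.3 Domain walls

**Definition 3.** The *cost* of a chain of phases $x_0,\dots,x_N$ is $\sum_kh(x_k,x_{k+1})$. Let $w_N$ be the least cost of a chain with $x_0=0$ and $x_N=\pi$. The *wall energy* is $w=w(\kappa)=\inf_Nw_N$.

Repeating the phase $0$ costs nothing, so $w_N$ is nonincreasing in $N$. A single jump gives $w_1=1$.

**Proposition 4.** *We have $w\le\sqrt{2\kappa}$. If $\kappa=2/3-\varepsilon$ with $0<\varepsilon<2/3$, and $K=\lceil\log_9(2/\varepsilon)\rceil$, then $w_N\le1-\varepsilon^2/2$ for all $N\ge2K+3$.*

*Proof.* The classical continuum wall $\varphi(\tau)=2\arctan e^{\sqrt{2\kappa}\,\tau}$ satisfies $\varphi'=\sqrt{2\kappa}\sin\varphi$. Take $x_k=\varphi(k+\tau)$ for $k\in\mathbb Z$, with $\tau$ uniform in $[0,1]$. By $1-\cos u\le u^2/2$ and Jensen's inequality, the expected cost is at most

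$$\int_{\mathbb R}\Big(\tfrac14\varphi'^2+\tfrac\kappa2\sin^2\varphi\Big)=\sqrt{2\kappa}.$$

Truncating the tails gives the first claim.

For the second claim, consider the chain

$$0,\ 3^{-K}\xi,\ \dots,\ \xi/3,\ \xi,\ \pi-\xi,\ \pi-\xi/3,\ \dots,\ \pi-3^{-K}\xi,\ \pi .$$

The cosine term of the central step is $\cos^2\xi\le1-\xi^2+\xi^4/3$. The other cosine terms sum to at most $(\frac14+\frac129^{-K})\xi^2$, and the penalties sum to at most $\frac98\kappa\xi^2$. Hence the cost is at most

$$1-\tfrac78\varepsilon\xi^2+\tfrac13\xi^4. \tag{4}$$

Now take $\xi^2=\varepsilon$. ∎

## 3 From tilted lines to exact bi-stability

### 3.1 A criterion for non-uniform rounding

A *profile* is a continuous nonincreasing function $f$ on $[0,\pi/2]$ with $f(0)=1$ and $f(\pi/2)=0$. We extend it to $[0,\pi]$ by $f(\pi-x)=-f(x)$. It defines a random line through $\mathbb P(t\le x)=(1-f(x))/2$.

**Proposition 5.** *Let $f$ be a profile, $\beta>0$ and $\lambda\ge0$. Suppose that for all $0\le y\le x\le\pi/2$,*

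$$\beta\,(f(y)-f(x))\le2h(x,y)+\lambda,\qquad \beta\,(f(x)+f(y))\le2h(x,\pi-y)+\lambda. \tag{5}$$

*Then, for all phases $x,y$ on the circle,*

$$\beta\,\mathbb P\big(\sigma_t(x)\ne\sigma_t(y)\big)\le h(x,y)+\lambda. \tag{6}$$

*Consequently, $\beta\,\mathbb EU_t(\theta)\le F_H(\theta)+\lambda\sum_{i<j}a_{ij}$ on every network. If $\lambda=0$, then $w\ge\beta$. If in addition (5) is strict for $x>0$, then (6) is strict unless both phases are binary.*

*Proof.* Write $P(x,y)$ for the probability in (6). For $x,y\in[0,\pi]$ we have $P(x,y)=|f(x)-f(y)|/2$. Thus (5) and the reflection $x\mapsto\pi-x$ give $\beta P\le h+\lambda/2$ for these pairs.

Both $P$ and $h$ are symmetric and invariant under adding $\pi$ to both phases. It therefore remains to treat pairs $(x,-z)$ with $x,z\ge0$ and $x+z\le\pi$. For these, $P(x,-z)=P(x,0)+P(0,z)$, whereas

$$h(x,-z)-h(x,0)-h(0,z)=2\sin\tfrac x2\,\sin\tfrac z2\,\cos\tfrac{x+z}2\ \ge\ 0.$$

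This proves (6) and the statement about strictness. Summing (6) over the edges and using (3) bounds $\mathbb EU_t$. Every line separates two consecutive points of any chain from $0$ to $\pi$, so summing along the chain gives $w\ge\beta$ when $\lambda=0$. ∎

### 3.2 The threshold

We use the profile $f_*(x)=\frac13\cos x\,(2+\cos x)$. Its random line has density $\frac13\sin t\,(1+|\cos t|)$ on $[0,\pi]$. Let $h_*$ denote $h$ at $\kappa=2/3$.

**Proposition 6.** *Let $0\le y\le x\le\pi/2$, and put $s=\sin x$, $r=\sin y$ and $c_0=1/606$. Then*

$$S_1:=2h_*(x,y)-f_*(y)+f_*(x)\ \ge\ c_0\big(s^4+(s-3r)^2\big),$$

$$S_2:=2h_*(x,\pi-y)-f_*(x)-f_*(y)\ \ge\ c_0s^4 .$$

*Proof.* Put $v=1-\cos x$, and write $1-\cos y=z^2v$ with $z\in[0,1]$. We have

$$f_*(x)=1-\tfrac23s^2-\tfrac13v^2,\qquad 1-\cos(x-y)=\tfrac12(s-r)^2+\tfrac12v^2(1-z^2)^2 .$$

Therefore

$$6S_1=(s-3r)^2+v^2(1-z^2)(1-5z^2). \tag{7}$$

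If $z\le1/3$, the last term is at least $\frac{32}{81}v^2$. If $z\ge1/3$, we use $s^2=v(2-v)$ and $r^2=z^2v(2-z^2v)$, which give $s\ge v$ and $r\ge zs$. Hence $3r-s\ge(3z-1)v\ge0$, and

$$6S_1\ge v^2(5z^4+3z^2-6z+2)=v^2\Big[5\big(z^2-\tfrac14\big)^2+\tfrac{11}2\big(z-\tfrac6{11}\big)^2+\tfrac9{176}\Big].$$

In both cases $v^2\le120S_1$. Since $s^2\le2v$, we get $s^4\le480S_1$. By (7), we also get $(s-3r)^2\le6S_1+v^2\le126S_1$. This proves the first inequality.

For the second, put $X=\cos\frac{x-y}2$ and $Y=\cos\frac{x+y}2$. Substituting $\cos x+\cos y=2XY$ and $\cos x\cos y=X^2+Y^2-1$ yields

$$\tfrac32S_2=(X-Y)^2+(1-X^2)(4Y^2-1).$$

We show that the right-hand side is at least $s^4/64$, using $\sin(\tau x)\ge\tau\sin x$ for $\tau\in[0,1]$.

- If $Y<1/2$, then $1-X^2\le Y^2$, because $\cos x\cos y\ge0$. The second term is at least $-Y^2(1-4Y^2)\ge-1/16$. The first is at least $(\sqrt3-1)^2/4>1/8$.
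- If $Y\ge1/2$ and $y\ge x/4$, the second term is nonnegative and $X-Y=2\sin\frac x2\sin\frac y2\ge s^2/8$.
- If $y\le x/4$, then $4Y^2-1\ge1+2\cos\frac{5\pi}8>\frac15$ and $1-X^2\ge\sin^2\frac{3x}8\ge\frac9{64}s^2$. ∎

**Theorem 7.**

*(a) Let the couplings $J_{ij}$ be real, of either sign, with $\sum_j|J_{ij}|\le\Delta$ for all $i$, where $\Delta>0$. If $\mu\ge2\Delta/3$, the minimizers of $L$ are exactly the binary configurations that encode Ising ground states. The Hessian at each of them is at least $(\mu-2\Delta/3)I$.*

*(b) For every even $\Delta$ and every $0<\mu<2\Delta/3$, there is a $\Delta$-regular graph whose max-cut energy has no binary minimizer. One of its maximum cuts is a linearly unstable equilibrium of the gradient flow.*

*Proof.* (a) Put $d_i=\sum_j|J_{ij}|$. As in (3),

$$\tfrac12\Big(L+\sum_{i<j}|J_{ij}|\Big)=\sum_{i<j}|J_{ij}|\,h_*\big(\theta_i,\theta_j+\pi\mathbf 1_{J_{ij}<0}\big)+\tfrac14\sum_i\big(\mu-\tfrac23d_i\big)\sin^2\theta_i .$$

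On binary configurations, this is the total weight of the violated couplings. By Props. 5 and 6, for any $\theta$ it is at least the expected weight violated by rounding with $f_*$. The inequality is strict if some $\theta_i$ is not binary, by the strict form of (6), or by the last sum if $i$ is isolated. Hence every non-binary configuration has higher energy than some binary one.

In particular, the Hessian at a ground state is positive semidefinite for $\mu=2\Delta/3$. Increasing $\mu$ adds $(\mu-2\Delta/3)I$ to it.

(b) Take an odd $q\ge2K+3$ and the cycle $C_q$ with unit weights and masses $2$, so that $U^*=1$. A chain $x_0=0,\dots,x_q=\pi$ defines the configuration $\theta_k=x_k+k\pi$, whose energy equals the cost of the chain. Thus $\min F\le w_q<1$. As $\xi\to0$ in (4), we also obtain a direction of negative curvature at a maximum cut.

Now replace each vertex by $\Delta/2$ copies and each edge by a complete bipartite graph. The result is $\Delta$-regular. Averaging over a random choice of one copy per vertex, as in Prop. 2, transfers both conclusions with $Z=\Delta^2/4$. ∎

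**Remark 8.** Two natural modifications do not lower the threshold.

First, an augmented Lagrangian adds $\sum_i\nu_i\sin\theta_i$ to $L$. This term vanishes on binary configurations and is odd under $\theta\mapsto-\theta$, whereas $L$ is even. On the graphs in (b), no choice of multipliers therefore creates a binary minimizer.

Second, one may replace $\frac\mu2\sin^2$ by any $\pi$-periodic $C^2$ penalty $\psi$ with minimum at $0$. The Hessian at binary configurations depends only on $\psi''(0)$, so exactness on all $\Delta$-regular graphs, with $\Delta$ even, still requires $\psi''(0)\ge2\Delta/3$.

## 4 What does the penalty achieve below the threshold?

### 4.1 The exact factor for uncut edges

A plain odd cycle has a gap in value, but this alone does not mislead the rounding. To obtain bad cuts, we hide a cheap edge between two strongly pinned vertices.

Let $0<\kappa<2/3$, and let $N$ be even with $w_N<1$. The network $P(\omega,M)$ is the odd cycle on the vertices $0,\dots,N$. Its *closing edge* $\{N,0\}$ has weight $\omega$, and all other edges have weight $1$. The vertices $0$ and $N$ have mass $M>1+\omega$, and all other vertices have mass $2$.

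**Proposition 9.** *Fix $\omega>w_N$ and $0<\eta<\pi/2$. For all sufficiently large $M$, every minimizer of $P(\omega,M)$ satisfies $\theta_0\in(0,\eta)$ and $\theta_N\in(\pi-\eta,\pi)$, up to a symmetry.*

*Proof.* In the variables $x_k=\theta_k-k\pi$, the energy is

$$\sum_{k<N}h(x_k,x_{k+1})+\omega\,h(x_N,x_0+\pi)+\tfrac\kappa4(M-1-\omega)(\sin^2x_0+\sin^2x_N).$$

Its minimum is at most $w_N$. By compactness, it suffices to consider a convergent sequence of minimizers with $M\to\infty$. In the limit, $x_0$ and $x_N$ are binary, and they differ because $\omega>w_N$. Up to a symmetry, the limit is thus an optimal chain from $0$ to $\pi$.

We claim that $\sin x_1,\dots,\sin x_{N-1}$ are nonzero and have the same sign in such a chain. Folding the circle onto $[0,\pi]$ by $x\mapsto|x|$ does not increase $h$, so the folded chain is optimal as well. If $\sin x_k=0$ at an interior point, stationarity gives $\sin|x_{k-1}|+\sin|x_{k+1}|=0$. Both terms then vanish, and by induction the whole chain is binary. This contradicts $w_N<1$. A change of sign between neighbors is also impossible, since folding would strictly reduce the cost. After a reflection, all these sines are positive.

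For finite $M$, stationarity at the pinned vertices reads

$$\tfrac{\kappa M}2\sin2x_0=\sin(x_1-x_0)-\omega\sin(x_N-x_0),$$

$$\tfrac{\kappa M}2\sin2x_N=\sin(x_{N-1}-x_N)+\omega\sin(x_N-x_0).$$

The right-hand sides converge to $\sin x_1>0$ and $-\sin x_{N-1}<0$. Hence $x_0$ approaches $0$ from above and $x_N$ approaches $\pi$ from below. ∎

**Theorem 10.** *Let $0<\kappa<2/3$. Then $\sqrt{\kappa(2-\kappa)}\le w\le\sqrt{2\kappa}$ and $w<1$, and the following hold.*

*(a) There is a random line, depending only on $\kappa$, with $\mathbb EU_t(\theta)\le F_H(\theta)/w$ for every network and configuration. In particular, $\min F_H\ge wU^*$, and $\mathbb EU_t\le U^*/w$ at every minimizer.*

*(b) Both consequences are tight. On long odd cycles, $\min F/U^*$ tends to $w$. For every $\zeta>0$, there is a connected unweighted graph with $U^*>0$ on which every line, applied to any minimizer, leaves at least $(1/w-\zeta)U^*$ edges uncut.*

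*Proof.* The upper bounds on $w$ are in Prop. 4. For the lower bound, let $x,y\in[0,\pi]$. Then

$$2h(x,y)\ge1-\cos x\cos y-(1-\kappa)\sin x\sin y,$$

$$(1-\cos x\cos y)^2=(\cos x-\cos y)^2+(\sin x\sin y)^2 .$$

The Cauchy–Schwarz inequality gives $2h(x,y)\ge\sqrt{\kappa(2-\kappa)}\,|\cos x-\cos y|$. Now apply Prop. 5 with $f=\cos$.

(a) We round by shortest-path distances, as is standard for minimum cuts. Let $D(x)$ be the infimal cost of a chain from $0$ to $x$. Then $D(0)=0$ and $|D(x)-D(y)|\le h(x,y)$. The function $D(y)=\inf_x[D(x)+h(x,y)]$ is continuous, being an infimum of uniformly Lipschitz functions.

It is also nondecreasing on $[0,\pi/2]$. Indeed, for $y\le x$ in this interval, the map $z\mapsto\min\{\operatorname{dist}(z,\pi\mathbb Z),y\}$ does not increase $h$ and turns a chain to $x$ into a chain to $y$. Finally, joining one chain to the reflection of another gives

$$w\le2D(\pi/2),\qquad w\le D(x)+h(x,\pi-y)+D(y).$$

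Thus $f=\max\{1-2D/w,\,0\}$ is a profile. We check (5) with $\beta=w$ and $\lambda=0$. The first inequality follows from $|D(x)-D(y)|\le h(x,y)$. If $f(x)$ and $f(y)$ are both positive, the second follows from the last display. Otherwise $f(x)=0$, and the second follows from the first because $h(x,y)\le h(x,\pi-y)$. Prop. 5 now applies.

(b) On $C_q$ we have $U^*=1$ and $w\le\min F\le w_q$, which proves the first claim.

For the second, choose an even $N$ with $w_N<1$, a rational $\omega\in(w_N,1)$, and a small rational $\delta>0$. Let $H_1$ be $P(1/\delta,M')$ with all weights and masses multiplied by $\delta$, where $M'$ is a large integer. Its closing edge has weight $1$, and $U^*_{H_1}=\delta$. By Prop. 9 and compactness, there is an $\eta>0$ with the following property. At every minimizer of $H_1$, the ends of the closing edge lie on the same side of the horizontal axis, at angles greater than $\eta$ from it.

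Let $H_2=P(\omega,M)$, where the integer $M$ is large enough for Prop. 9 with this $\eta$. Then $U^*_{H_2}=\omega$. Join a pinned vertex of $H_1$ to a pinned vertex of $H_2$ by an edge of small rational weight. The conditions on the two closing edges are open, so they persist at all minimizers. The resulting network has $U^*=\omega+\delta$.

Consider any minimizer and any line. If the line is within angle $\eta$ of the axis, it leaves the closing edge of $H_1$ uncut. Otherwise it cuts the closing edge of $H_2$. Since $H_2$ is an odd cycle, one of its unit edges is then uncut. In both cases $U_t\ge1$. By choosing $N$, $\omega$ and $\delta$, we can make $1/(\omega+\delta)$ arbitrarily close to $1/w$. Prop. 2 completes the proof. ∎

### 4.2 The approximation ratio

Let $\gamma(\kappa)$ be the infimum of $\max_t(|E|-U_t(\theta))/W_{\rm mc}$ over all $\Delta$, all graphs with at least one edge and degrees at most $\Delta$, and all minimizers $\theta$. The best line can be found by sweeping through the phases, as in Burer et al. (2002).

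**Theorem 11.** *For $0<\kappa<2/3$,*

$$\frac{\alpha}{1-\frac32(1-\alpha)\kappa}\ \le\ \gamma(\kappa)\ <\ 1 .$$

*As $\varepsilon\to0^+$, we have $1-\gamma(2/3-\varepsilon)=\Theta\big(\varepsilon^2/\log(1/\varepsilon)\big)$.*

*Proof.* Write $|E|-F(\theta)=B-\kappa T$, where $B=\frac12\sum_{ij\in E}(1-\cos(\theta_i-\theta_j))$ and $T=\frac\Delta4\sum_i\sin^2\theta_i$. A uniform line cuts at least $\alpha B$ edges in expectation. The line with profile $f_*$ cuts at least $B-\frac23T$.

Let $g$ be the claimed lower bound. Use the second line with probability $\frac32g\kappa\le1$, and the first otherwise. The expected cut is at least $g(B-\kappa T)$, which is at least $gW_{\rm mc}$ at a minimizer.

In the example of Thm. 10(b), let $\omega\to w_N$, and let $\delta$ and the weight of the joining edge tend to zero. The max-cut value of the network tends to $N+1$, and every line loses at least $1-\omega-\delta$. Taking $N=2K+4$ in Prop. 4 gives

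$$1-\gamma\ \ge\ \frac{1-w_N}{N+1}\ \ge\ \frac{\varepsilon^2}{4K+10}.$$

The matching upper bound on $1-\gamma$ is proved in the appendix. ∎

## 5 Does the range of angle differences shrink?

By Thm. 11, every positive penalty lifts the guarantee of best-line rounding above $\alpha$. We now show that, in the worst case, the mechanism behind (2) cannot account for this gain. Below the threshold, a small deviation from bi-stability can be amplified into any desired angle.

**Theorem 12.** *Let $0<\kappa<2/3$, $x\in[0,\pi]$ and $\eta>0$. There are an integer $\Delta$ and an unweighted graph with degrees at most $\Delta$ such that, for $\mu=\kappa\Delta$, every minimizer has an edge whose angle difference is within $\eta$ of $x$. Consequently, the infimum over graphs of the prefactor in (2) is $\alpha$ for $0<\kappa<2/3$, and it is $1$ for $\kappa\ge2/3$.*

*Proof.* We identify phases with unit vectors $(c,s)$. Call a tuple of unit vectors *forced* if, for every tolerance, some network has marked vertices on which every minimizer agrees with the tuple to that tolerance, up to a symmetry. Limits and sub-tuples of forced tuples are forced. We repeatedly use that if all minimizers lie in an open set, this remains true after a uniformly small change of the energy.

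*A seed.* Choose $\kappa'\in(\kappa,2/3)$. Take an odd cycle with unit weights and masses $2\kappa'/\kappa$, long enough that no minimizer is binary. Lower the mass of vertex $0$ by $\delta$. As $\delta\to0$, the minimizers approach those minimizers of the original cycle that maximize $\sin^2\theta_0$. This maximum is positive, since the cycle is vertex-transitive. Hence some single vector $u_0=(\bar c,\bar s)$ with $\bar c\ge0$ and $\bar s>0$ is forced.

*Probes.* Let $(u_1,\dots,u_n)$ be forced, let $b=\sum_k\tau_ku_k$ be a convex combination, and let $m\ge\kappa$. Add a new vertex of mass $\delta m/\kappa$. Join it to the $k$-th marked vertex with weight $\delta\tau_k$, and raise the mass of that vertex by the same amount.

For small $\delta$, the marked vertices still agree with the tuple. The new vector $u=(c,s)$ minimizes

$$\langle u,b\rangle+\tfrac m2s^2, \tag{8}$$

with $b$ evaluated at their actual phases. Therefore, if (8) has a unique minimizer on the circle, we may append it to the forced tuple.

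The minimizer is unique whenever $b_1\ne0$. Indeed, $c$ then has the sign opposite to $b_1$, and $s$ minimizes the strictly convex function

$$-|b_1|\sqrt{1-s^2}+b_2s+\tfrac m2s^2 .$$

As $b\to(0,y)$ with $|y|<m$, this $s$ tends to $-y/m$.

Call the two vectors $(\pm\sqrt{1-s^2},s)$ a *mirror pair of height* $|s|$. Suppose that two vectors of a forced tuple lie strictly on opposite sides of the vertical axis, and that the segment between them crosses the axis at $(0,y)$. Add two probes whose points $b$ approach $(0,y)$ from the two sides. It follows that

$$\text{a mirror pair of height }|y|/m\text{ is forced whenever }m\ge\kappa\text{ and }m>|y|. \tag{9}$$

*Amplification.* We may assume $\bar c>0$. Otherwise $u_0=(0,1)$, and a probe with $m=2$ has the two minimizers $(\pm\sqrt3/2,-1/2)$. These are related by a symmetry, so the single vector $(\sqrt3/2,1/2)$ is forced and can replace $u_0$.

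A probe with $b=u_0$ and $m\to\infty$ forces the pair $u_0,(-1,0)$. Its segment crosses the vertical axis at height $\bar s/(1+\bar c)>0$. By (9), some mirror pair of height $s\in(0,1)$ is forced. Applying (9) to that pair forces every height in $(0,\min\{1,s/\kappa\})$. Since $\kappa<1$, iteration forces every height in $(0,1)$.

The angle within a mirror pair of height $s$ is $\pi-2\arcsin s$, which takes every value in $(0,\pi)$. Force a pair whose angle is close to $x$, and join its two vertices by an edge of small weight, raising their masses accordingly. Perturb the weights and masses to rational values and apply Prop. 2. This proves the first claim.

Taking $x$ to be the angle at which $\alpha$ is attained gives the statement about (2) below the threshold. For $\kappa\ge2/3$, Thm. 7 shows that all angle differences lie in $\{0,\pi\}$. ∎

## 6 Conclusion

The angle penalty is exact on every graph at two thirds of the maximum degree. For even degrees, neither multipliers nor another smooth waveform reduces the curvature that this requires. Below the threshold, the wall energy of a single chain gives the exact worst-case factor for uncut edges. The approximation ratio of best-line rounding approaches one continuously, although the range of possible angle differences does not shrink.

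Several questions remain open. We have not determined $\gamma(\kappa)$ exactly, nor the worst-case ratio of the uniform line below the threshold. For odd $\Delta$, Thm. 7 only places the threshold between $2(\Delta-1)/3$ and $2\Delta/3$. Finally, Thm. 7 makes every maximum cut exponentially stable for $\mu>2\Delta/3$, but it says nothing about the size of its basin of attraction.

## Appendix

*Proof of the upper bound on $1-\gamma$ in Thm. 11.* Let $\kappa=2/3-\varepsilon$ with $\varepsilon$ sufficiently small. We modify $f_*$ so that the deficit of order $\varepsilon^2$ is spread over logarithmically many scales. Put

$$\Lambda=\tfrac13\log_4\tfrac1\varepsilon,\qquad s_1^2=\frac{3\varepsilon}{c_0},\qquad\lambda=\frac{3\varepsilon^2}{c_0\Lambda},$$

$$\ell(s)=\min\big\{\Lambda,\ \log_4\max(1,s/\varepsilon)\big\},\qquad\rho(s)=\lambda\ell(s)-\varepsilon\min(s,s_1)^2 .$$

Then $\ell(s)=\Lambda$ for $s\ge\varepsilon^{2/3}$, and $\varepsilon^{2/3}<s_1<1$. Hence $\rho$ vanishes at $0$ and on $[s_1,1]$. Define $f(x)=f_*(x)-\rho(\sin x)$. Since $f_*(x)=1-\frac23\sin^2x-\frac13(1-\cos x)^2$ and $\varepsilon<2/3$, the function $f$ is a profile.

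We verify (5) with $\beta=1$, in the notation of Prop. 6. Note that $r\le s$ and $2h=2h_*-\frac\varepsilon2(s^2+r^2)$.

The first inequality in (5) is equivalent to $T_1+T_2\le S_1+\lambda$, where

$$T_1=\lambda(\ell(s)-\ell(r)),\qquad T_2=\tfrac\varepsilon2(s^2+r^2)-\varepsilon\big[\min(s,s_1)^2-\min(r,s_1)^2\big].$$

If $r\ge s/4$, then $T_1\le\lambda$. Otherwise $S_1\ge c_0s^2/16$, and $\ell(s)\le s^2/\varepsilon^2$ gives $T_1\le3s^2/(c_0\Lambda)\le S_1/2$.

We always have $T_2\le\varepsilon s^2$, and three cases show that $T_2\le S_1/2$.

- If $s\ge s_1$, then $\varepsilon s^2\le c_0s^4/3\le S_1/2$.
- If $r\ge s/2$, then $S_1\ge c_0s^2/4\ge2\varepsilon s^2$.
- If $s<s_1$ and $r<s/2$, then $T_2=\frac\varepsilon2(3r^2-s^2)\le0$.

The second inequality in (5) is equivalent to

$$\tfrac\varepsilon2(s^2+r^2)-\rho(s)-\rho(r)\le S_2+\lambda .$$

The left-hand side is at most $3\varepsilon s^2-\lambda\ell(s)$. If $s\le\varepsilon^{2/3}$, this is at most $3\varepsilon^{7/3}\le\lambda$. Otherwise it equals $3\varepsilon s^2-3\varepsilon^2/c_0$, which is at most $c_0s^4\le S_2$ by completing the square.

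At a minimizer, Prop. 5 now gives $\mathbb EU_t\le U^*+\lambda|E|$. Since $|E|\le2W_{\rm mc}$, some line cuts at least $(1-2\lambda)W_{\rm mc}$ edges. Therefore $1-\gamma\le2\lambda=O(\varepsilon^2/\log(1/\varepsilon))$. ∎
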